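# Evaluating a Risk Averse POMDP Policy Is Complete for Statistical Zero Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk averse agent in a partially observable Markov decision process (POMDP) can judge a policy by the conditional value at risk (CVaR) of its accumulated belief costs. Simplification replaces this value by cheaper bounds. We ask how hard the value itself is to approximate, and whether an efficient algorithm can improve such bounds. Let the model and the policy be given by circuits, with any horizon and with realized total cost at most one. We prove that deciding the value at level α up to a fixed gap γ is complete for statistical zero knowledge (SZK) when γ < ln(1/α), and takes randomized polynomial time when γ > ln(1/α). In a broad class of risk measures, every member except the expectation is SZK-complete for small gaps. Narrowing the known simplification interval by any fixed fraction is also SZK-hard. The main tool expresses nested conditional expectations as signed sums of entropies of efficiently samplable distributions, without computing any belief.

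## 1 Introduction

Before an autonomous agent follows a policy, it should know how bad the worst outcomes of that policy are. Under partial observability, the cost of each step is commonly averaged over the agent's belief, and the return is the sum of these averages. Its expectation is easy to estimate, because it equals the expected cost of a simulated state trajectory. Its tail depends on the joint distribution of the beliefs at all times.

CVaR measures this tail [Rockafellar and Uryasev, 2000] and is a standard objective in sequential decision making [Chow et al., 2015]. Pariente and Indelman [2024, 2026] accelerate its evaluation by bounding it through a simplified belief transition model. They motivate this by the hardness of solving POMDPs [Papadimitriou and Tsitsiklis, 1987]. That result concerns optimization. Classical results on evaluation concern exact expectations [Mundhenk et al., 2000]. Neither determines the difficulty of approximating the CVaR of a given policy.

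The closest results involve a single observation. Sahai and Vadhan [2003] showed that comparing two samplable distributions in total variation is SZK-complete. Hu and Liu [2026], building on Berman et al. [2019], extended membership in SZK to all constant, and even inverse logarithmic, gaps by using signed sums of entropies. Liu [2026] showed that beating the no-information benchmark in a one-shot Bayesian decision is SZK-hard. We use the entropy expansion of Hu and Liu and the encoding of Liu. The new difficulty is that a conditional entropy refers to one history, while the CVaR of the return couples the posteriors given all prefixes of a history.

We resolve this difficulty and classify the evaluation problem. To our knowledge, it has not been classified before. Our contributions are:

- A reduction of CVaR policy evaluation, at any horizon and any fixed accuracy, to one comparison of two entropies. It extends to optimal values at fixed horizons.
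- The threshold ln(1/α) between easy and SZK-complete evaluation, and a dichotomy for general risk measures.
- Proofs that two intervals for the value cannot be narrowed efficiently unless SZK is easy. One uses only the distribution of the realized cost. The other is the interval of Pariente and Indelman.

## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Process

At times $t=1,\dots,T$, a hidden state $x_t$ emits an observation $z_t$, the agent selects $a_t\in A$, and the state makes a transition. The history is $H_t=(z_{1:t},a_{1:t-1})$, and the belief $b_t$ is the distribution of $x_t$ given $H_t$. For a state cost $c_x\in[0,1]$, let
$$c_t=c_x(x_t,a_t),\qquad \hat c_t=\mathbb E_{x\sim b_t}\,c_x(x,a_t),\qquad C=\sum_{t=1}^Tc_t,\qquad R=\sum_{t=1}^T\hat c_t .$$
We call $C$ the *realized cost*. The *return* $R$ is the one studied by Pariente and Indelman [2024]. A policy sees the states only through the history, so $\hat c_t=\mathbb E[c_t\mid H_t,a_t]$ and $\mathbb ER=\mathbb EC$.

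### 2.2 Conditional Value-at-Risk

Let $q_X$ be the nonincreasing function on $(0,1)$ that has the distribution of $X$ under Lebesgue measure. For $\alpha\in(0,1]$, the standard representations of CVaR are
$$\mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_0^\alpha q_X(s)\,ds=\inf_w\Big\{w+\frac{\mathbb E(X-w)^+}{\alpha}\Big\}=\max_{0\le\xi\le1,\ \mathbb E\xi=\alpha}\frac{\mathbb E[\xi X]}{\alpha}.\tag{1}$$
In particular, $|\mathrm{CVaR}_\alpha(X)-\mathrm{CVaR}_\alpha(X')|\le\mathbb E|X-X'|/\alpha$.

### 2.3 Statistical Zero Knowledge

All classes consist of promise problems, and all reductions are deterministic polynomial-time many-one reductions. BPP is randomized polynomial time. SZK is the class of problems with statistical zero-knowledge proofs, for which the honest-verifier and general definitions agree [Goldreich et al., 1998]. It contains quadratic residuosity, so standard cryptographic assumptions imply that it is larger than BPP.

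Write $\mathrm{Ent}$ for Shannon entropy in nats and $\mathrm{TV}\in[0,1]$ for total variation distance. We use three facts.

1. Given two sampling circuits whose entropies differ by at least one bit, deciding which has the larger entropy is in SZK [Goldreich and Vadhan, 1999].
2. For each fixed $\delta\in(0,1/3]$, deciding whether sampling circuits $D_0,D_1$ are *far* ($\mathrm{TV}\ge1-\delta$) or *close* ($\mathrm{TV}\le\delta$) is SZK-complete, and SZK is closed under reductions [Sahai and Vadhan, 2003].
3. SZK is closed under complement [Okamoto, 2000] and lies in AM ∩ coAM [Fortnow, 1987; Aiello and Håstad, 1991]. Hence it contains no NP-hard problem unless the polynomial hierarchy collapses [Boppana et al., 1987].

## 3 Problem Formulation

States, actions and observations are bit strings of fixed lengths. An instance of size $n$ consists of:

- the horizon, in unary;
- circuits that sample the prior, the transitions and the observations from fair coins;
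- a circuit that computes $c_x$ as a binary fraction;
- a circuit for the policy $\pi$, which may use the whole history and its own coins, for example to run a particle filter.

We assume that $C\le1$ on every trajectory. Any bounded stage costs can be shifted and scaled to satisfy this. The assumption also permits a unit collision cost at an unknown time, with no division by $T$.

The value is $V^\pi(\alpha)=\mathrm{CVaR}_\alpha(R)$. More generally, let $\rho$ be a function of the distribution of $R$.

**Definition 1.** For fixed $\gamma>0$, the problem $\mathrm{EVAL}(\rho,\gamma)$ asks, given an instance and a rational $\theta$, to distinguish $\rho(R)\ge\theta+\gamma$ from $\rho(R)\le\theta$.

We seek the complexity of this problem. If $R$ were replaced by $C$, rollouts would solve it for CVaR at every fixed gap.

## 4 Bounds for the value function

This section gives two intervals that contain the value and shows that their ends are hard to tell apart. By Section 5, both of the resulting problems are also in SZK.

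### 4.1 Bounds from the realized cost

**Theorem 4.1.** For $\alpha\in(0,1)$, let
$$L=\mathbb EC,\qquad U=\int_0^1q_C(s)\min\{1/\alpha,1/s\}\,ds .$$
Then $L\le V^\pi(\alpha)\le U$ and $U-L\le\ln(1/\alpha)$. Moreover,
$$P(R>w)\le e^{1-w}\quad\text{for all }w\ge0.\tag{2}$$

The proof, in Appendix A.1, is the classical duality with Doob's maximal inequality [Garsia, 1973]. Both bounds can be estimated from state trajectories without a filter. The next theorem shows that the full description of the model does not help an efficient algorithm to improve them in the worst case, whatever the distribution of $C$.

**Theorem 4.2.** Fix $\alpha\in(0,1)$ and a distribution $\nu$ on $[0,1]$ with finitely many atoms, whose locations and masses are binary fractions. Let $L,U$ be the bounds for $C\sim\nu$, and let $0<\kappa<(U-L)/2$. On instances with $C\sim\nu$, it is SZK-hard to distinguish $V^\pi(\alpha)\ge U-\kappa$ from $V^\pi(\alpha)\le L+\kappa$. One action and a constant number of states suffice.

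Appendix A.1 has the proof. It encodes the extremal filtration of Dubins and Gilat [1978] in the observations.

### 4.2 Bounds from a simplified model

Let $R_s$ be the return of a simplified model. Suppose that $R,R_s\in[0,1]$ and that their CDFs differ by at most $\epsilon<\min\{\alpha,1-\alpha\}$. The bounds of Pariente and Indelman [2024; 2026, Theorem 5.1] place $V^\pi(\alpha)$ between
$$L_s=\frac{\alpha+\epsilon}\alpha\mathrm{CVaR}_{\alpha+\epsilon}(R_s)-\frac\epsilon\alpha\mathrm{CVaR}_\epsilon(R_s),\qquad U_s=\frac{\alpha-\epsilon}\alpha\mathrm{CVaR}_{\alpha-\epsilon}(R_s)+\frac\epsilon\alpha .$$
One might hope to narrow this interval by spending polynomial time on the original model.

**Theorem 4.3.** Fix $\alpha\in(0,1)$, a binary fraction $0<\epsilon<\min\{\alpha,1-\alpha\}$, and $\kappa\in(0,1/2)$. There is a fixed two-state simplified model with $L_s<U_s$ for which the following problem is SZK-hard. The input is an original model that differs from it only in the observation model, with observation kernels and return distributions both within total variation $\epsilon$. The task is to decide whether $V^\pi(\alpha)$ lies in the highest or the lowest $\kappa$ fraction of $[L_s,U_s]$.

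Appendix A.1 has the proof.

## 5 Value estimation from entropies

An *$\eta$-representation* of a number $F$ is a list of sampling circuits $S_i$ and rationals $\beta_i$ such that
$$\Big|F-\sum_i\beta_i\,\mathrm{Ent}(S_i)\Big|\le\eta .$$
Its *cost* is the deterministic time needed to produce the list, plus $\sum_i|\beta_i|$.

### 5.1 Tree moments

Suppose a circuit maps a uniform seed $\omega$ to strings $Y_0,\dots,Y_T$ of fixed lengths, where $Y_0$ is empty and each string is a prefix of the next.

Fix a rooted tree with root $o$. Write $v^-$ for the parent of $v$ and $\mathrm{ch}(v)$ for its children. Give each vertex a time $t_v$, with $t_{v^-}\le t_v$, and a circuit that computes a binary fraction $f_v(\omega)\in[-1,1]$. From the leaves upward, define
$$W_v=\mathbb E[f_v\mid Y_{t_v}]\prod_{v'\in\mathrm{ch}(v)}\mathbb E[W_{v'}\mid Y_{t_v}].$$
We call $W_o$ a *tree variable* and $\mathbb EW_o$ a *tree moment*. For example, a path gives $\mathbb E\prod_v\mathbb E[f_v\mid Y_{t_v}]$.

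**Theorem 5.1.** For every fixed tree, the tree moment has an $\eta$-representation of cost polynomial in the input size and $1/\eta$.

Appendix A.2 has the proof. The sampler secretly chooses a vertex, publishes hashes of the history up to that vertex, and fills the rest of its output with random bits. Given the output, histories of several lengths are then plausible at once, so one posterior carries information about all of them. Deeper vertices are chosen much more rarely, which makes accidental hash collisions negligible. A Dirichlet integral over the hash lengths removes the dependence on the unknown probabilities of the histories.

### 5.2 Value function representation

Let $\mathcal K$ be the set of distributions on $[0,\infty)$ that satisfy (2), with the topology of weak convergence. By the uniform tail bound, convergence in $\mathcal K$ implies convergence in every Wasserstein distance of finite order. Thus CVaR, spectral risk measures with bounded spectrum, and the mean plus a multiple of the standard deviation are continuous on $\mathcal K$.

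**Theorem 5.2.** Fix a continuous $\rho:\mathcal K\to\mathbb R$. For every fixed $\eta>0$, the number $\rho(R)$ has an $\eta$-representation of cost polynomial in $n$. Consequently, $\mathrm{EVAL}(\rho,\gamma)$ is in SZK for every fixed $\gamma>0$.

Appendix A.3 has the proof. The horizon is part of the input, but the trees needed have size independent of it.

### 5.3 Complexity guarantees

Combining the two sections gives the main result.

**Theorem 5.3 (CVaR evaluation).** Fix $\alpha\in(0,1)$ and $\gamma>0$.

1. If $\gamma<\ln(1/\alpha)$, then $\mathrm{EVAL}(\mathrm{CVaR}_\alpha,\gamma)$ is SZK-complete.
2. If $\gamma>\ln(1/\alpha)$, then it is in BPP.

Changing the risk measure does not avoid this difficulty.

**Theorem 5.4 (Dichotomy).** Let $\rho$ be continuous on $\mathcal K$. Assume that $\rho(x)=x$ for constants $x\in[0,1]$, and that $\rho(\lambda X)=\lambda\rho(X)$ for $\lambda\in(0,1]$. If $\rho$ is the expectation, then $\mathrm{EVAL}(\rho,\gamma)$ is in BPP for all $\gamma>0$. Otherwise it is SZK-complete for all sufficiently small $\gamma>0$.

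Branching trees also capture optimization. Let $V^*(\alpha)$ be the minimum of $V^\pi(\alpha)$ over all history-dependent policies, efficient or not.

**Theorem 5.5 (Planning).** Fix $T\ge1$, a finite action set with $|A|\ge2$, a level $\alpha\in(0,1]$, and $\gamma>0$. Distinguishing $V^*(\alpha)\ge\theta+\gamma$ from $V^*(\alpha)\le\theta$ is in SZK. It is SZK-complete if $\gamma<1/2$.

Appendix A.4 proves these three theorems. We note two consequences.

First, the discrepancy used in simplification is harder to approximate than the value, unless the polynomial hierarchy collapses. This discrepancy is the $L^1$ distance $\Delta^s$ between the belief transition kernels of the two models. Give both models blank observations. Let the original move to the truth value of a formula at a random assignment, and let the simplified model move to $0$. Both belief kernels are point masses. Hence $\Delta^s=2$ if the formula is satisfiable and $\Delta^s=0$ otherwise, so approximating $\Delta^s$ is NP-hard.

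Second, an interactive proof is a POMDP in which the verifier's memory is the state, its messages are observations, the prover's bits are actions, and rejection costs one. Theorem 5.5 with $\alpha=1$ therefore places in SZK every problem with a constant-gap proof in which the prover sends a constant number of bits, possibly over several rounds. Such proofs were studied by Goldreich et al. [2002], and Hu and Liu [2026] proved the one-bit case.

## 6 Conclusions

At fixed accuracy, evaluating the CVaR of accumulated belief costs is exactly as hard as comparing entropies, once the gap is below ln(1/α). Two kinds of inexpensive bounds are optimal in the worst case unless SZK ⊆ BPP.

The results have limits. The exponent of our reduction depends on the gap and the risk level, so we do not obtain membership in SZK for vanishing gaps. At $\gamma=\ln(1/\alpha)$ we prove membership only. The policy under evaluation must be efficiently executable. Finally, the hard instances use large observation spaces and do not preclude fast evaluation in models with efficient filters.

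## References

- W. Aiello and J. Håstad. Statistical zero-knowledge languages can be recognized in two rounds. *JCSS*, 1991.
- N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- I. Berman, A. Degwekar, R. Rothblum, and P. Vasudevan. Statistical difference beyond the polarizing regime. *TCC*, 2019.
- R. Boppana, J. Håstad, and S. Zachos. Does co-NP have short interactive proofs? *Inf. Process. Lett.*, 1987.
- Y. Chow, A. Tamar, S. Mannor, and M. Pavone. Risk-sensitive and robust decision-making: a CVaR optimization approach. *NeurIPS*, 2015.
- L. Dubins and D. Gilat. On the distribution of maxima of martingales. *Proc. AMS*, 1978.
- L. Fortnow. The complexity of perfect zero-knowledge. *STOC*, 1987.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- O. Goldreich, A. Sahai, and S. Vadhan. Honest-verifier statistical zero-knowledge equals general statistical zero-knowledge. *STOC*, 1998.
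- O. Goldreich and S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *CCC*, 1999.
- O. Goldreich, S. Vadhan, and A. Wigderson. On interactive proofs with a laconic prover. *Comput. Complexity*, 2002.
- D. Hoover and H. J. Keisler. Adapted probability distributions. *Trans. AMS*, 1984.
- Zihan Hu and Yupan Liu. On quantum interactive proofs with a laconic prover. arXiv:2609.39495, 2026.
- Yi Liu. On the complexity of Bayesian signal processing. arXiv:2608.29840, 2026.
- M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender. Complexity of finite-horizon Markov decision process problems. *JACM*, 2000.
- T. Okamoto. On relationships between statistical zero-knowledge proofs. *JCSS*, 2000.
- C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.
- Y. Pariente and V. Indelman. Simplification of risk averse POMDPs with performance guarantees. arXiv:2406.03000, 2024.
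- Y. Pariente and V. Indelman. Accelerated online risk-averse policy evaluation in POMDPs with theoretical guarantees and novel CVaR bounds. arXiv:2602.23073, 2026.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.
- A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *JACM*, 2003.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

## A Appendix

### A.1 Proofs of Section 4

**Proof of Theorem 4.1.** The lower bound is $\mathrm{CVaR}_\alpha(R)\ge\mathbb ER=\mathbb EC$.

For the upper bound, take $\xi$ as in (1). Put $\xi_t=\mathbb E[\xi\mid H_t,a_t]$ and $\xi^*=\max_t\xi_t\le1$. Doob's inequality gives $P(\xi^*\ge x)\le\alpha/x$, so $q_{\xi^*}(s)\le\min\{1,\alpha/s\}$. By the rearrangement inequality,
$$\mathbb E[\xi R]=\sum_t\mathbb E[\xi_tc_t]\le\mathbb E[\xi^*C]\le\int_0^1q_C(s)\min\{1,\alpha/s\}\,ds=\alpha U.$$

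The function $\min\{1/\alpha,1/s\}-1$ is nonnegative and has integral $\ln(1/\alpha)$. Since $q_C\le1$, we get $U-L\le\ln(1/\alpha)$, with equality when $C\equiv1$.

Finally, $P(R>\mathrm{CVaR}_\alpha(R))\le\alpha$ and $\mathrm{CVaR}_\alpha(R)\le1+\ln(1/\alpha)$. Taking $\alpha=e^{1-w}$ gives (2) for $w>1$, and (2) is trivial otherwise. ∎

All hardness proofs use one construction. Fix a horizon $T$ and a hidden variable, generated from a constant number of fair coins, that determines bits $o_1,\dots,o_T$ and costs $c_1,\dots,c_T$. Put
$$\bar c_t=\mathbb E[c_t\mid o_{1:t}],\qquad\bar R=\sum_t\bar c_t.$$
Given circuits $D_0,D_1$, the *encoded model* has one action. Its state holds the hidden variable and the time, and $z_t$ is a fresh sample from $D_{o_t}$. This is a sequential version of the encoding in Liu [2026].

**Theorem A.1.** If $D_0,D_1$ are far, the return of the encoded model satisfies $\mathbb E|R-\bar R|\le T\sqrt{T\delta}$. If they are close, it satisfies $\mathbb E|R-\mathbb EC|\le2T^2\delta$.

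*Proof.* Given $o_{1:t}$, the observations $z_{1:t}$ are independent of the hidden variable. Hence $\hat c_t=\mathbb E[\bar c_t\mid z_{1:t}]$.

In the far case, each bit can be decoded with error at most $\delta$. Some $[0,1]$-valued function of $z_{1:t}$ therefore equals $\bar c_t$ except with probability $T\delta$. Conditional expectation minimizes squared error, so $\mathbb E(\hat c_t-\bar c_t)^2\le T\delta$.

In the close case, the conditional distributions of $z=z_{1:t}$ given $o=o_{1:t}$ are within total variation $T\delta$ of one another, and thus of the marginal. Therefore
$$\mathbb E|\hat c_t-\mathbb Ec_t|=\sum_z\Big|\sum_oP(o)\,\bar c_t(o)\big(P(z\mid o)-P(z)\big)\Big|\le2T\delta.$$
Summing over $t$ proves both claims. ∎

Moving the coins of $D_0,D_1$ into the state leaves $R$ unchanged and makes all transition and observation probabilities efficiently computable. At the price of a larger state space, hardness thus persists when likelihoods are available.

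**Proof of Theorem 4.2.** Let $q$ be the nonincreasing quantile function of $\nu$. For a large power of two $T$, it has a constant value $q_i$ on each interval $((i-1)/T,i/T)$. Let the hidden variable $I$ be uniform on $\{1,\dots,T\}$. At time $t$, with $i=T+1-t$, set
$$o_t=1\{I\le i\},\qquad c_t=q_i1\{I=i\}.$$
Then $C=q_I\sim\nu$ and $\bar R=\sum_i(q_i/i)1\{I\le i\}$. This is nonincreasing in $I$, so
$$\mathrm{CVaR}_\alpha(\bar R)=\frac1\alpha\sum_i\frac{q_i}i\min\{i/T,\alpha\}=\frac1T\sum_iq_i\min\{1/\alpha,T/i\}.$$
These Riemann sums converge to $U$. Fix $T$ so that the sum exceeds $U-\kappa/2$, and then fix $\delta$ small enough. By Theorem A.1, the encoded model has value at least $U-\kappa$ in the far case and at most $L+\kappa$ in the close case. Fact 2 completes the proof. ∎

**Proof of Theorem 4.3.** Let $T=1$, and fix a binary fraction $m\in(1-\kappa,1)$. The state is a bit with mean $m$, and the cost equals the state. The simplified sensor always reports a blank. Thus $R_s\equiv m$, $L_s=m$ and $U_s=m+\epsilon(1-m)/\alpha$.

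In state $x$, the original sensor reports a blank with probability $1-\epsilon$ and otherwise reports a sample from $D_x$. A blank leaves the prior unchanged, so both total variation promises hold.

Apply Theorem A.1 conditionally on a nonblank report, and let $\delta\to0$. In the close case the value tends to $L_s$. In the far case the limiting return has masses $\epsilon m$, $1-\epsilon$ and $\epsilon(1-m)$ at $1$, $m$ and $0$. Its CVaR is
$$m+\epsilon m(1-m)/\alpha=L_s+m(U_s-L_s).$$
Both limits are uniform over $D_0,D_1$, so a fixed small $\delta$ suffices. ∎

### A.2 Proofs of Section 5.1

**Proof of Theorem 5.1.** Let the tree have $d$ vertices, let $k_v=|\mathrm{ch}(v)|$, and let the seed have $n$ bits. Write $Y_v$ for $Y_{t_v}$, and write $v'\preceq v$ if $v'$ lies on the path from $o$ to $v$, endpoints included. Constants in $O(\cdot)$ depend only on $d$.

A *configuration* $y$ assigns to each vertex a value $y_v$ in the support of $Y_v$, so that $y_{v^-}$ is a prefix of $y_v$. For a configuration, put
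$$P_v=P(Y_v=y_v),\qquad\varphi(y)=\prod_v\mathbb E[f_v\mid Y_v=y_v],\qquad Q(y)=P_o\prod_{v\ne o}\frac{P_v}{P_{v^-}}=\prod_vP_v^{1-k_v}.$$
Then $Q$ is a probability distribution and $|\varphi|\le1$. Unrolling the definition of $W_o$ gives
$$\mathbb EW_o=\sum_yQ(y)\varphi(y).\tag{3}$$

*Step 1: the sampler.* For each $v\ne o$, choose a binary fraction $r_v\in(0,1]$ and an integer $\ell_v\ge0$. Let $r$ be an upper bound on the $r_v$. Define
$$M_v=2^{\ell_v},\quad M=\prod_{v\ne o}M_v,\quad w_o=2^{-d},\quad w_v=r_vw_{v^-},\quad\Lambda_v=w_v\prod_{o\ne v'\preceq v}M_{v'}.$$
Note that $\sum_vw_v\le1$.

Draw independent uniformly random affine maps over $\mathbb F_2$. For $v\ne o$, the map $g_v$ has $\ell_v$ output bits and the map $\sigma_v$ has one. For every $v$, the map $\tau_v$ has one output bit. Read the outputs of $\sigma_v,\tau_v$ as signs. Two distinct arguments collide under $g_v$ with probability $1/M_v$. The product of two values of a sign map has mean $1$ if the arguments agree and $0$ otherwise. Hashing at a guessed scale goes back to work such as Valiant and Vazirani [1986], and this use of signs to Alon et al. [1999].

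Independently draw a seed $\omega$ and a vertex $J$, with $P(J=v)=w_v$. With the remaining probability, both $J$ and the label are $\bot$. Otherwise the label $s=(s_v)_v$ is defined by
$$s_o=Y_o(\omega),\qquad s_v=g_v(Y_v(\omega))\quad\text{for }o\ne v\preceq J,$$
and each other coordinate $s_v$ is a fresh uniform $\ell_v$-bit string. Let $S$ consist of the label and all the maps. Define
$$\xi_v=1\{J=v\}\,f_v(\omega)\,\tau_v(Y_v),\qquad\xi'_v=1\{J=v\}\,\tau_v(Y_v)\,\sigma_v(Y_{v^-})\prod_{v'\in\mathrm{ch}(v)}\sigma_{v'}(Y_v),$$
where the factor $\sigma_v$ is omitted at the root. We study
$$G=\mathbb E\prod_v\mathbb E[\xi_v\mid S]\,\mathbb E[\xi'_v\mid S].$$
Every conditional expectation here is given the same variable $S$.

Say that $\omega$ *fits $s$ up to $v$* if it produces the coordinates of $s$ on the path from $o$ to $v$. This depends on $\omega$ only through $Y_v(\omega)$. Given the maps, a triple $(J,\omega,s)$ with $J=v$ has probability $2^{-n}\Lambda_v/M$ if $\omega$ fits, and zero otherwise. A label $s\ne\bot$ therefore has probability $D(s)/M$, where
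$$D(s)=\sum_v\Lambda_v\,P_\omega(\omega\text{ fits }s\text{ up to }v).$$
For $D(s)>0$, Bayes' rule gives
$$\mathbb E[\xi_v\mid S]=\frac{\Lambda_v}{D(s)}\sum_{y_v\text{ fitting }s\text{ up to }v}\mathbb E[f_v1\{Y_v=y_v\}]\,\tau_v(y_v).$$
The analogous formula for $\xi'_v$ is a sum over a value $y'_v$.

Expand the product defining $G$ and average over the sign maps, on which $D$ does not depend. The map $\tau_v$ occurs twice and forces $y_v=y'_v$. The map $\sigma_v$ occurs twice and forces $y'_{v^-}$ to be a prefix of $y'_v$. Only configurations survive. Each configuration fits exactly one label, namely $g(y)=(y_o,(g_v(y_v))_{v\ne o})$, and the label $\bot$ contributes zero. With $u_v=\Lambda_vP_v$, we obtain the exact identity
$$G=\frac1M\sum_y\varphi(y)\Big(\prod_vu_v^2\Big)\,\mathbb E_g\big[D(g(y))^{1-2d}\big].\tag{4}$$

*Step 2: collisions.* Fix $y$ and put $\bar u=\sum_vu_v$. Seeds with $Y_v=y_v$ contribute $u_v$ to the $v$th term of $D(g(y))$. Hence $D(g(y))\ge\bar u$.

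Any other seed that can contribute to this term agrees with $y$ at the root. Let $v'\prec v$ be the last vertex on the path at which it agrees with $y$. Seeds with a given $v'$ have total probability at most $P_{v'}$. Each of them fits with probability $\prod_{v'\prec v''\preceq v}M_{v''}^{-1}$, because the hash maps are independent. Their expected contribution is therefore at most
$$\Lambda_vP_{v'}\prod_{v'\prec v''\preceq v}M_{v''}^{-1}=\frac{w_v}{w_{v'}}u_{v'}\le ru_{v'}.$$
Summing over $v'$ and $v$ gives $\mathbb E_gD(g(y))\le(1+dr)\bar u$. By Jensen's inequality,
$$(1+dr)^{1-2d}\,\bar u^{1-2d}\le\mathbb E_g\big[D(g(y))^{1-2d}\big]\le\bar u^{1-2d}.$$
Since $\Lambda_v/\Lambda_{v^-}=r_vM_v$ and $\Lambda_o=w_o$, we also have
$$\frac1M=w_o\prod_{v\ne o}r_v\prod_v\Lambda_v^{k_v-1}=w_o\Big(\prod_{v\ne o}r_v\Big)Q(y)\prod_vu_v^{k_v-1}.$$
Substitute both relations into (4), and use $\sum_v(k_v+1)=2d-1$. The result is
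$$\frac{G}{w_o\prod_{v\ne o}r_v}=\sum_yQ(y)\varphi(y)\,(1+O(r))\,K,\qquad K=\prod_v\Big(\frac{u_v}{\bar u}\Big)^{k_v+1}.\tag{5}$$
The error bound is uniform over $y$ and the parameters.

*Step 3: summing over scales.* The weight $K$ depends only on the edge ratios
$$\frac{u_v}{u_{v^-}}=\lambda_v\frac{P_v}{P_{v^-}},\qquad\lambda_v=r_vM_v.$$
Let $\Gamma_v$ be independent Gamma variables with shapes $k_v+1$ and unit scale. Their logarithms have joint density $\prod_v\Gamma_v^{k_v+1}e^{-\Gamma_v}/k_v!$. Change variables to $\ln\Gamma_o$ and the $\ln(\Gamma_v/\Gamma_{v^-})$, which has Jacobian one, and integrate out $\ln\Gamma_o$. This shows that the logarithmic edge ratios have density $K/K_0$, where
$$K_0=\frac{\prod_vk_v!}{(2d-2)!}.$$

Let $\zeta=2^{-N}$ with $N\ge1$. Each $\Gamma_v$ has density at most $1$ and mean at most $d$, so $P(\Gamma_v/\Gamma_{v'}<\zeta)\le d\zeta$ for $v\ne v'$. Thus all edge ratios lie in $[\zeta,1/\zeta)$ with probability $1-O(\zeta)$.

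We have $P_v/P_{v^-}\in[2^{-n},1]$. As $\lambda_v$ ranges over $[\zeta,2^n/\zeta)$, the ratio $u_v/u_{v^-}$ therefore covers $[\zeta,1/\zeta)$. Uniformly in $y$,
$$\int_{[\zeta,2^n/\zeta)^{d-1}}K\prod_{v\ne o}\frac{d\lambda_v}{\lambda_v}=K_0(1+O(\zeta)).\tag{6}$$

Now take $r_v=j_v\zeta^2$, and let the integers $j_v,\ell_v$ range over
$$2^N\le j_v<2^{N+1},\qquad0\le\ell_v<n+2N.$$
Then $r_v<2\zeta$. The intervals $[2^\ell j\zeta^2,\,2^\ell(j+1)\zeta^2)$ partition $[\zeta,2^n/\zeta)$, and each has logarithmic length $(1+O(\zeta))/j$. On a product of such intervals, every ratio $u_v/u_{v'}$ varies by a factor $1+O(\zeta)$, and hence so does $K$. Equation (6) gives
$$\sum_{j,\ell}\frac K{\prod_{v\ne o}j_v}=K_0(1+O(\zeta)).$$
Combine this with (3) and (5). Since $K\ge0$, $|\varphi|\le1$ and $\sum_yQ(y)=1$, the errors sum to $O(\zeta)$:
$$\mathbb EW_o=\sum_{j,\ell}\frac{G_{j,\ell}}{K_0\,w_o\prod_{v\ne o}r_vj_v}+O(\zeta).\tag{7}$$
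The coefficients are $O(1)$, because $r_vj_v\in[1,4]$. The number of terms is $N_0=((n+2N)2^N)^{d-1}$.

*Step 4: entropies.* This step is a multivariate form of the expansion used by Berman et al. [2019] and Hu and Liu [2026].

Fix one term $G$. List its test variables as $\xi^{(1)},\dots,\xi^{(2d)}$, and put $e_i=\mathbb E[\xi^{(i)}\mid S]\in[-1,1]$. Let $h\le1/(4d)$ be a power of two. For $I\subseteq\{1,\dots,2d\}$, extend the sampler by a bit $B_I$ that equals one with probability $(1+h\sum_{i\in I}\xi^{(i)})/2$. All probabilities are binary fractions, so a circuit samples $(B_I,S)$ exactly. The binary entropy series gives
$$\mathrm{Ent}(B_I,S)=\mathrm{Ent}(S)+\ln2-\mathbb E\,\Phi\Big(h\sum_{i\in I}e_i\Big),\qquad\Phi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
Applying the fundamental theorem of calculus in each of the $2d$ coordinates gives
$$\sum_I(-1)^{|I|}\Phi\Big(h\sum_{i\in I}e_i\Big)=h^{2d}\prod_ie_i\int_{[0,1]^{2d}}\Phi^{(2d)}\Big(h\sum_it_ie_i\Big)dt.$$
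The integrand is $(2d-2)!+O(h)$, since its argument is at most $2dh\le1/2$ in absolute value. Terms independent of $I$ cancel in the alternating sum, so
$$G=-\frac1{(2d-2)!\,h^{2d}}\sum_I(-1)^{|I|}\,\mathrm{Ent}(B_I,S)+O(h).\tag{8}$$

Choose $\zeta$ to be of order $\eta$ and $h$ of order $\eta/N_0$, with small enough constants. Substituting (8) into (7) gives an $\eta$-representation. For fixed $d$, the number of circuits, their sizes and the coefficients are polynomial in the input size and $1/\eta$. ∎

### A.3 Proofs of Section 5.2

**Proof of Theorem 5.2.** The set $\mathcal K$ is tight, and it is closed by the portmanteau theorem, so it is compact. The uniform exponential tail makes every moment continuous on $\mathcal K$. It also ensures that the moments determine the distribution. By the Stone–Weierstrass theorem, $\rho$ is uniformly within $\eta/2$ of a rational polynomial in finitely many moments. This polynomial depends only on $\rho$ and $\eta$. By Theorem 4.1, the approximation applies to the return of every instance.

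Take $Y_t=(H_t,a_t)$. A monomial $\prod_i\mathbb ER^{j_i}$ expands into $T^{\sum_ij_i}$ products of factors of the form $\mathbb E[\hat c_{t_1}\cdots\hat c_{t_j}]$. Each product is a tree moment. Its root has time $0$ and function $1$, and each factor supplies one path below the root, with sorted times and functions $c_t$. The trees have constant size, and there are polynomially many terms. Applying Theorem 5.1 to each with inverse polynomial accuracy gives the representation.

It remains to deduce membership in SZK. Since $\rho$ is bounded, we may assume that $\theta$ is bounded. A constant can be approximated by a rational multiple of the entropy of a fair bit. We can therefore produce a $(\gamma/4)$-representation of $\rho(R)-\theta-\gamma/2$. Its value is at least $\gamma/4$ on yes instances and at most $-\gamma/4$ on no instances.

Let $b$ be the total output length of its circuits. Put $m=\lceil4(b+1)/\gamma\rceil$ and $m_i=\lfloor m\beta_i\rfloor$. Rounding changes $m\sum_i\beta_i\mathrm{Ent}(S_i)$ by at most $b$. Hence $\sum_im_i\mathrm{Ent}(S_i)$ is at least $1$ on yes instances and at most $-1$ on no instances.

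Form one circuit from $m_i$ independent copies of each $S_i$ with $m_i>0$. Form another from $|m_i|$ independent copies of each $S_i$ with $m_i<0$. Both have polynomial size, and Fact 1 applies. ∎

### A.4 Proofs of Section 5.3

**Proof of Theorem 5.3.** Membership in SZK is Theorem 5.2. For hardness, apply Theorem 4.2 with $C\equiv1$, where $U-L=\ln(1/\alpha)$, and take $\kappa$ small.

If $\gamma>\ln(1/\alpha)$, Theorem 4.1 gives $\mathbb EC\le\theta$ on no instances and $\mathbb EC\ge\theta+\gamma-\ln(1/\alpha)$ on yes instances. A constant number of rollouts distinguishes these cases. ∎

**Proof of Theorem 5.4.** The expectation is estimated by rollouts, and Theorem 5.2 gives membership in SZK in general.

Suppose that $\rho$ agrees with the mean on all distributions on $[0,1]$. Homogeneity extends the agreement to the bounded distributions in $\mathcal K$. Truncation and continuity extend it to all of $\mathcal K$.

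Otherwise some distribution $\mu$ on $[0,1]$, with mean $m$, has $\rho(\mu)\ne m$. By continuity, we may take $\mu$ to have finitely many atoms, with locations and masses that are binary fractions. Let $o_1,\dots,o_T$ be enough fair bits to generate a sample from $\mu$, and charge that sample at time $T$. Then $\bar R\sim\mu$.

By Theorem A.1 and continuity, as $\delta\to0$ the value $\rho(R)$ of the encoded model tends uniformly to $\rho(\mu)$ in the far case and to $m$ in the close case. This proves hardness for every $\gamma<|\rho(\mu)-m|$, using closure under complement if $\rho(\mu)<m$. ∎

**Proof of Theorem 5.5.** Duplicate actions so that $|A|$ is a power of two, and run the policy that chooses uniformly at every step. As the sequence $Y$, take
$$\emptyset,\ H_1,\ (H_1,a_1),\ H_2,\ \dots,\ (H_T,a_T).$$
Consider a random variable that is defined for every instance. Call it *tame at stage $s$* if, for each $\eta>0$, it is within $\eta$, pointwise and on all instances, of one fixed rational polynomial in tree variables with root times at most $s$. The vertex functions may be $1$, $c_t$ or $1\{a_t=a\}$. This construction follows the adapted functions of Hoover and Keisler [1984].

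Tame variables are uniformly bounded. By the Weierstrass theorem, a continuous function of finitely many variables that are tame at stage $s$ is tame at stage $s$.

If $F$ is tame at stage $s$, then $\mathbb E[F\mid Y_{s-1}]$ is tame at stage $s-1$. To see this for a monomial, pull out the factors whose root times are below $s$. Join the remaining trees under a new root at time $s$, and place that root under another at time $s-1$, both with function $1$. The resulting tree variable is the conditional expectation of the remaining product. Conditional expectation does not increase uniform error, so the claim follows.

The costs $\hat c_t$, as functions of the history and action, do not depend on the policy. For fixed $w\in[0,T]$, set $F_T=(R-w)^+$ and
$$F_{t-1}=\mathbb E\Big[\min_{a\in A}|A|\,\mathbb E\big[1\{a_t=a\}F_t\mid H_t\big]\ \Big|\ H_{t-1},a_{t-1}\Big],$$
with no outer conditioning when $t=1$. This is backward induction on histories, so $F_0=\min_\pi\mathbb E^\pi(R-w)^+$. By the two closure properties, $F_0$ is tame at stage $0$.

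Interchanging the minima over $\pi$ and $w$ in (1) gives
$$V^*(\alpha)=\min_{w\in[0,T]}\{w+F_0(w)/\alpha\}.$$
The expression in braces is $1/\alpha$-Lipschitz in $w$. A fixed finite grid therefore approximates the minimum uniformly, and $V^*(\alpha)$ is tame at stage $0$. A monomial at stage $0$ is a single tree moment, obtained by joining its trees under a new root. Theorem 5.1 and the reduction in Appendix A.3 give membership in SZK.

For hardness, hide a fair bit $x$ and observe a sample from $D_x$. Let the first action guess $x$, with cost one for an error, and let all later costs vanish. Then
$$V^*(\alpha)=\mathrm{CVaR}_\alpha(\min\{p,1-p\}),\qquad p=P(x=1\mid z_1).$$
By Theorem A.1, as $\delta\to0$ this tends uniformly to $0$ in the far case and to $1/2$ in the close case. Facts 2 and 3 give hardness for every $\gamma<1/2$. ∎
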